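# Shannon's Is the Only f-Information without Spurious Minima in the Simplest Case of ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a non-Gaussian variable with finite variance and finite entropy, and let $N$ be an independent Gaussian variable. Kien's theorem says that the mutual information of two linear combinations of $X$ and $N$ has no spurious local minimum. We prove a converse. Among the $f$-informations, with $f$ convex and not affine near 1, only the multiples of Shannon's have this property for all $X$. The same holds for Csiszár's $f$-informativities. A single source with a smooth density produces infinitely many spurious minima, converging to the true solution, for all non-Shannon $f$ within prescribed upper and lower bounds. This covers at once the Hellinger, $\chi^2$, total variation and Jensen–Shannon informations, and the Rényi and Sibson informations of all orders in $(0,\infty)\setminus\{1\}$. With a source depending on $f$, spurious minima of a non-Shannon $f$-information can be placed near any finite set of mixing rotations. For the Rényi informations of these orders, mixtures of two Gaussian laws give spurious minima of any depth.

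*AMS Subject Classifications.* Primary 62B10; Secondary 94A17, 62H25.

*Keywords and phrases.* Independent Component Analysis, mutual information, $f$-divergence, Rényi information, spurious local minimum.

## 1. Introduction

Independent Component Analysis (ICA) recovers independent sources by minimizing a measure of dependence over linear transformations of the data [2]. The classical measure is mutual information. Other divergences between the joint law and the product of its marginals are also used [10, 16]. They all have the same global minima, but algorithms search locally, so their local minima matter.

Kien [6] studied the *simplest case of ICA*, in which there are two sources and one is Gaussian. His theorem says that every local minimum of the mutual information then separates the sources. He asked for another measure of dependence that would extend the theorem to two arbitrary sources.

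We show that, among $f$-informations and $f$-informativities, every change of measure other than a constant factor loses even the simplest case. Kien's property therefore characterizes Shannon's information in both families. The failure can occur arbitrarily close to the true solution (Theorem 1). For $f$-informations it can occur at prescribed mixing angles, and under a condition on the Taylor series of $f$ the source can be strongly log-concave (Theorem 2). For Rényi informations the spurious minima can be arbitrarily deep (Theorem 3).

The closest earlier counterexamples are of a different kind. Spurious minima of Shannon's criteria were found for two or more multimodal sources in [12, 17]. Luo [9] recently used rapidly oscillating perturbations of the Gaussian density to disprove entropy concavity for two i.i.d. log-concave summands. We also use rapid oscillations. However, those examples rest on an interaction between two non-Gaussian variables, and we have only one. In [13], criteria built from marginal Rényi entropies are shown to miss the sources. Those criteria are not divergences from independence, whereas ours always have the correct global minima.

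Other characterizations within the $f$-divergences are known, through the Bregman property [5] or tensorization [3]. We know of none through local minima.

Section 2 gives the definitions and the results. Section 3 contains five lemmas, Section 4 proves the theorems, and Section 5 is a discussion.

## 2. Information and ICA Problem

**Information.** A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ that does not vanish on a whole neighbourhood of 1. Any convex function that is not affine near 1 becomes a generator after a supporting line is subtracted. The *Shannon generators* are $c(r\log r-r+1)$ with $c>0$.

Put $\hat f(p,q)=qf(p/q)$, extended by limits when $pq=0$. For laws $P,Q$ with densities $p,q$, let $D_f(P\|Q)=\int\hat f(p,q)$. We use three standard facts (see [8]):

- $D_f$ does not increase when the same map is applied to both laws.
- $D_f$ is jointly lower semicontinuous for weak convergence.
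- $D_f\ge f(1+d)+f(1-d)$ by Jensen's inequality, where $d$ is the total variation distance. Thus $D_f\to0$ forces $d\to0$.

The $f$-information and Csiszár's $f$-informativity [4] are

$$I_f(Y_1,Y_2)=D_f(P_{Y_1Y_2}\|P_{Y_1}\otimes P_{Y_2}),\qquad J_f(Y_1,Y_2)=\inf_R D_f(P_{Y_1Y_2}\|P_{Y_1}\otimes R),$$

where $R$ runs over all laws on $\mathbb R$. Both vanish exactly at independence, and $J_f\le I_f$. For a Shannon generator both equal $cI$, where $I$ is the mutual information.

For $\alpha\in(0,\infty)\setminus\{1\}$, the *Rényi information* $I^{(\alpha)}$ is $\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, with $p$ the joint density and $q$ the product of the marginals. It is a strictly increasing function of $I_f$ for the power generator, defined by $f''(r)=r^{\alpha-2}$. Sibson's information [14] is the same function of $J_f$.

**ICA Problem.** Throughout, $N$ is a standard Gaussian variable independent of $X$. Up to scale, any two linearly independent combinations of $X$ and $N$ are

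$$Y_1=X\cos\theta_1+N\sin\theta_1,\qquad Y_2=-X\sin\theta_2+N\cos\theta_2,\qquad |\theta_1-\theta_2|<\pi/2. \tag{1}$$

A pair is *separating* if it is $(X,N)$ up to order and scale. A local minimum at any other pair is *spurious*.

The functions $I_f(\theta)$ and $J_f(\theta)$ are lower semicontinuous. For $J_f$, pass to a weak limit of nearly optimal laws $R$ on $[-\infty,\infty]$, and then map $\pm\infty$ to 0.

A *trap* is a compact set of parameters, containing no separating pair, such that the value at some interior point is smaller than the infimum over the boundary. The largest such difference is its *depth*. The minimum over a trap is attained in its interior and is a spurious local minimum.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, let $\varphi=\varphi_1$, and let $\gamma$ be the standard Gaussian measure on the $(x,n)$-plane. Define $y_1,y_2$ from $(x,n)$ as in (1). If $X$ has density $h\varphi$, then $Y_i$ has density $h_i\varphi$, where

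$$h_1(y)=\mathbb E\,h(y\cos\theta_1+N\sin\theta_1),\qquad h_2(y)=\mathbb E\,h(-y\sin\theta_2+N\cos\theta_2). \tag{2}$$

A change of variables gives

$$I_f(\theta)=\int\hat f(h(x),q_\theta)\,d\gamma,\qquad q_\theta=q^0_\theta\,h_1(y_1)h_2(y_2),\qquad q_\theta^0=\cos(\theta_1-\theta_2)\,e^{(x^2+n^2-y_1^2-y_2^2)/2}. \tag{3}$$

Here $q^0_\theta\gamma$ is a centered Gaussian law, and $q_\theta^0=1$ on the diagonal $\theta_1=\theta_2$.

**Main Results.**

**Theorem 1.** *Let $F_0,F_1$ be generators. There is a non-Gaussian variable $X$ with mean 0, variance 1, finite entropy and a positive $C^\infty$ density, with the following property. Let $f$ be any non-Shannon generator with $cF_0\le f\le CF_1$ for some $c,C>0$. Then each of $I_f$ and $J_f$ has infinitely many traps with disjoint interiors, whose minimizers converge to $(X,N)$.*

The choice $F_0=(\sqrt r-1)^2$, $F_1=e^{r+1/r}-e^2+|r-1|$ covers all the measures named in the abstract. The choice $F_0=F_1=f$, together with Lemma 1 below, gives the characterization.

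**Corollary.** *For a generator $f$ the following are equivalent.*

1. *$I_f$ has no spurious local minimum for any non-Gaussian $X$ with smooth density, finite variance and finite entropy.*
2. *$J_f$ has no spurious local minimum for any such $X$.*
3. *$f$ is a Shannon generator.*

**Theorem 2.** *Let $f$ be a non-Shannon generator, $\Xi\subset(0,\pi/2)$ a nonempty finite set, and $\eta>0$.*

1. *There is a variable $X$ with variance 1 and density $h\varphi$, with $h$ smooth, positive and periodic, such that each point $(\xi,\xi)$, $\xi\in\Xi$, lies in a trap of $I_f$ of diameter less than $\eta$.*
2. *Suppose also that $f$ is $C^\infty$ near 1, that $f''(1)>0$, and that the Taylor series of $rf''(r)$ at 1 is not constant. Then we can arrange $\|h-1\|_{C^2}<\eta$. In particular, $X$ can be strongly log-concave.*

Part 2 applies to the Jensen–Shannon generator and to every power generator with $\alpha\ne1$.

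**Theorem 3.** *For every $\alpha\in(0,\infty)\setminus\{1\}$ and every $D>0$, there is a mixture $X$ of two Gaussian laws for which $I^{(\alpha)}$ has a trap of depth greater than $D$.*

When $X$ has variance 1, the diagonal consists of the uncorrelated pairs. In the proofs of Theorems 1 and 2, the interior point that witnesses each trap lies on the diagonal. Spurious minima therefore remain under the usual whitening constraint.

## 3. Lemmas

The first lemma is Kien's theorem. We include a proof because the one in [6] uses the bound $mmse(N|X+tN)\le1-t/(2t^*)$ for small $t>0$ (Lemma 4 there). That bound fails when the Fisher information $\mathcal F(X)$ is finite, since the left side is at least $1-t^2\mathcal F(X)$.

**Lemma 1.** *If $X$ is non-Gaussian with finite variance and finite entropy, then $I$ has no spurious local minimum.*

*Proof.* Let $H(t)$ be the entropy of $X+tN$, an even function of $t$. Then

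$$I(X+t_1N,X+t_2N)=H(t_1)+H(t_2)-\log|t_1-t_2|+\text{const}.$$

De Bruijn's identity gives $tH'(t)=a(t):=t^2\mathcal F(X+tN)$. Stam's inequality [1, 15] says that $1/\mathcal F$ is superadditive on independent sums, with equality only for Gaussian summands. Hence $v(t)=1/\mathcal F(X+tN)-t^2$ is strictly increasing and positive for $t>0$, and $a(t)=t^2/(t^2+v(t))\in(0,1)$.

Up to order, scale and the sign of $N$, a non-separating pair has one of three forms.

For $(N,X+tN)$ with $t>0$, the information $H(t)-H(0)$ is strictly increasing in $t$.

For $(X+sN,X+tN)$ with $s>t\ge0$, the derivative in $s$ is $a(s)/s-1/(s-t)<0$.

For $(X+sN,X-tN)$ with $s\ge t>0$, move along $(se^u,te^{-u})$, $u\ge0$. At a point of this path with $s>t$, write $v=v(t)$. The derivative in $u$ there is

$$a(s)-a(t)-\frac{s-t}{s+t}<\frac{v(s^2-t^2)}{(s^2+v)(t^2+v)}-\frac{s-t}{s+t}\le0,$$

because $(s^2+v)(v+t^2)\ge v(s+t)^2$. Thus none of these pairs is a local minimum. $\square$

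Let $f'$ be the right derivative, and put

$$\chi(r)=f(r)-rf'(r),\qquad \beta(m,r)=f(r)-f(m)-f'(m)(r-m)\ge0.$$

For all $p,q,m>0$,

$$\hat f(p,q)=f'(m)\,p+\chi(m)\,q+q\,\beta(m,p/q). \tag{4}$$

This is the identity behind the variational formula for $f$-divergences [11]. For a Shannon generator $\chi$ is affine. For any other generator, $\chi$ distinguishes two distributions with the same mean.

**Lemma 2.** *Let $f$ be a non-Shannon generator. There are two-point laws $\mu_+,\mu_-$ on $(0,\infty)\setminus\{1\}$, both with mean 1, such that $f$ is differentiable at their atoms and $\int\chi\,d\mu_+>\int\chi\,d\mu_-$.*

*Proof.* Suppose not. Then all chords of $\chi$ joining differentiability points $a<1<b$ of $f$ pass through one point $(1,c)$. So $(\chi(a)-c)/(a-1)=(\chi(b)-c)/(b-1)$ for all such $a,b$, and $\chi(r)=A+Br$ almost everywhere.

The function $f(r)/r$ is locally Lipschitz, with derivative $-\chi(r)/r^2$ almost everywhere. Hence $f(r)=A+Cr-Br\log r$. A generator of this form is a Shannon generator. $\square$

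Let $V$ be the set of atoms of $\mu_\pm$, and put $\mu_x=\frac{1+\sin x}2\mu_++\frac{1-\sin x}2\mu_-$. Writing $\mu_x(G)=\int G\,d\mu_x$, we have

$$\mu_x(\mathrm{id})=1,\qquad \mu_x(\chi)=\chi_0+\Delta\sin x,\qquad\Delta>0. \tag{5}$$

The next lemma is the standard construction of an oscillating function with prescribed local distributions.

**Lemma 3.** *For small $\epsilon>0$ there is a smooth $2\pi$-periodic function $m$ with values in $[\min V,\max V]$ such that*

$$\int G(m(x))K(x)\,dx=\int\mu_x(G)K(x)\,dx+O\big(\epsilon^2\|G\|_\infty\|K\|_{BV}\big). \tag{6}$$

*This holds on the line and on the circle, for every bounded Borel function $G$ on $[\min V,\max V]$. Here $\|K\|_{BV}$ is the $L^1$ norm of $K$ plus its total variation.*

*Proof.* Divide a period into equal cells of length $\ell\le\epsilon^2$. On the cell with left endpoint $x$, take a step function with at most four steps and distribution $\mu_x$. Mollify at scale $\epsilon^2\ell$, which changes the function on a fraction $O(\epsilon^2)$ of each cell.

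Then $G(m(x))-\mu_x(G)$ has average $O(\epsilon^2\|G\|_\infty)$ on every cell. This proves (6) when $K$ is constant on cells. Replacing a general $K$ by its cell averages changes it in $L^1$ by at most $\ell$ times its total variation. $\square$

Suppose that $r=m+O(\epsilon)$ uniformly. Then $\beta(m,r)$ is $o(\epsilon)$ where $m\in V$, and $O(\epsilon)$ elsewhere. By (6), the set where $m\notin V$ has measure $O(\epsilon^2)$, both for the Gaussian law and on the circle. So, for either measure,

$$\text{the average of }\beta(m,r)\text{ is }o(\epsilon). \tag{7}$$

For a positive $2\pi$-periodic function $g$ with mean 1, put $S_\tau g(x)=\mathbb E\,g(x+\tau N)$ and

$$\Phi_f(g,\tau)=\frac1{2\pi}\int_0^{2\pi}\mathbb E\,\hat f\big(g(x),S_\tau g(x+\tau N)\big)\,dx.$$

This is the $f$-information between $N$ and $\tau N+Z$ modulo $2\pi$, where the independent noise $Z$ has density $g/2\pi$. For Shannon's information it is nondecreasing in $\tau>0$. For every other generator, a stronger signal can carry less information.

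**Lemma 4.** *For every non-Shannon generator $f$ there is a positive trigonometric polynomial $g$, with rational coefficients and constant term 1, such that $\Phi_f(g,1)>\Phi_f(g,2)$.*

*Proof.* Take $g=m+\epsilon\sin x+c$, where $c=O(\epsilon^2)$ makes the mean 1. By (5) and (6), for $\tau=1,2$,

$$S_\tau g=1+\epsilon e^{-\tau^2/2}\sin x+O(\epsilon^2),\qquad S_\tau S_\tau g=1+\epsilon e^{-\tau^2}\sin x+O(\epsilon^2).$$

Apply (4) with $m=m(x)$. The first term does not depend on $\tau$. The second contributes the mean of $\chi(m)S_\tau S_\tau g$, which is $\chi_0+\frac12\epsilon\Delta e^{-\tau^2}+O(\epsilon^2)$. The third contributes $o(\epsilon)$ by (7). Thus

$$\Phi_f(g,1)-\Phi_f(g,2)=\tfrac12\epsilon\Delta(e^{-1}-e^{-4})+o(\epsilon),$$

which is positive for small $\epsilon$. The strict inequality survives uniform approximation of $g$. $\square$

The last lemma controls the free law in $J_f$. Let $\varrho\varphi$ be the density of the absolutely continuous part of $R$. In the coordinates of (3), the absolutely continuous part of $P_{Y_1}\otimes R$ is $h_1(y_1)\kappa\,\gamma$, where

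$$\kappa(x,n)=q^0_\theta(x,n)\,\varrho(y_2).$$

**Lemma 5.** *Given a generator $F_0$, an integer $k\ge1$ and $\eta>0$, there is $c>0$ with the following property. Suppose that $\mathbb EX=0$, $\mathbb EX^2=1$, $\mathbb EX^4\le4$, $|\theta_1|\le c$, $|\theta_2|\le1$ and*

$$D_{F_0}(P_{Y_1Y_2}\|P_{Y_1}\otimes R)\le c.$$

*Then $|\theta_2|<\eta$, and $\Pr(|\kappa(x,N)-1|>\eta)<\eta$ for every $|x|\le k+1$.*

*Proof.* Take any sequence of such $X,\theta,R,x$ with $c\to0$. The total variation distance between $P_{Y_1Y_2}$ and $P_{Y_1}\otimes R$ tends to 0. So does the distance between $P_{Y_2}$ and $R$, and hence the distance between $P_{Y_1Y_2}$ and $P_{Y_1}\otimes P_{Y_2}$.

The product $y_1y_2$ has bounded second moment under the last two laws. Therefore $\mathrm{Cov}(Y_1,Y_2)=\sin(\theta_1-\theta_2)\to0$, and $\theta\to0$.

It follows that $P_{Y_2}$, and with it $R$, tends to the standard Gaussian law in total variation. So $\varrho\to1$ in $L^1(\varphi)$. The law of $y_2(x,N)$ has the same limit in total variation, and $q_\theta^0\to1$ locally uniformly. Hence $\kappa(x,N)\to1$ in probability. $\square$

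## 4. Proof of the Theorems

### Proof of Theorem 1

We insert all the functions of Lemma 4 into the Gaussian density, on short intervals and at increasing frequencies.

*Step 1: constants.* List the positive trigonometric polynomials with rational coefficients and constant term 1 as $g_1,g_2,\dots$, each appearing infinitely often. Choose a nondecreasing sequence $M_k\ge2$ with $2/M_k\le g_k\le M_k/2$.

Let $\mathcal G_k$ be the set of generators with $F_0/k\le f\le kF_1$. By convexity, there is $L_k\ge1$ that bounds $\hat f$, and its Lipschitz constant in each variable, on $[M_k^{-2},M_k^2]^2$ for all $f\in\mathcal G_k$. In particular $\Phi_f(g_k,\tau)\le L_k$.

Put $\eta_k=1/(kL_kM_k)$. Let $c_k$ be the constant of Lemma 5 for $k$ and $\eta_k$, and choose $n_k$ with $\Pr(|N|>n_k)\le\eta_k$.

*Step 2: one insertion.* Start from $h^{(0)}=1$. At stage $k$, let $E_k=[k,k+w_k]$ and $W_k=\int_{E_k}\varphi$. The widths $w_k>0$ are decreasing and satisfy

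$$M_k^2w_k\le2^{-k},\qquad kL_kW_k\le c_k, \tag{8}$$

together with one more smallness condition given in Step 3.

Choose a closed interval $E'_k$ in the interior of $E_k$ with $\int_{E_k'}\varphi\ge(1-\eta_k)W_k$, and put $A_k=E'_k\times[-n_k,n_k]$. Choose a smooth cutoff $0\le\zeta\le1$, supported in $E_k$ and equal to 1 near $E'_k$. Define

$$h^{(k)}(x)=h^{(k-1)}(x)+\zeta(x)\big(g_k(\omega x)-1-z(x)\big).$$

Here $z$ is the polynomial of degree at most two that makes the added term orthogonal to $1,x,x^2$ in $L^2(\varphi)$. By the Riemann–Lebesgue lemma, its coefficients tend to 0 as $\omega\to\infty$. So $h^{(k)}$ takes values in $[1/M_k,M_k]$ for large $\omega$.

We claim that for large $\omega$ the function $h=h^{(k)}$ satisfies three inequalities. In the first two, $\tau\in\{1,2\}$ and $\theta_1=\tau/\omega$.

$$\sup_{A_k}\Big(|h(x)-g_k(\omega x)|+|h_1(y_1)-S_\tau g_k(\omega x+\tau n)|\Big)<\eta_k, \tag{9}$$

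$$\sup_{f\in\mathcal G_k}\Big|\int_{E_k\times\mathbb R}\hat f\big(g_k(\omega x),S_\tau g_k(\omega x+\tau n)\big)\,d\gamma-W_k\Phi_f(g_k,\tau)\Big|<\frac{W_k}k, \tag{10}$$

$$\sup_{f\in\mathcal G_k}\Big(I_f(2/\omega,2/\omega)-W_k\Phi_f(g_k,2)\Big)<\frac{5W_k}k. \tag{11}$$

For (9), consider the argument $y_1\cos\theta_1+N\sin\theta_1$ of $h$ in (2). Uniformly on $A_k$, it lies in $\{\zeta=1\}$ with probability tending to 1, and its product with $\omega$ is $\omega x+\tau n+\tau N+o(1)$ in probability.

For (10), integrate in $n$ first. The result is a periodic function of $\omega x$, bounded by $L_k$, with mean $\Phi_f(g_k,\tau)$. The error is therefore $O(L_k/\omega)$.

For (11), use (3) with $q^0_\theta=1$. Since $h\le M_k$ and $\int h\varphi=1$, formula (2) gives $h_2(y_2)\to1$ boundedly. So replacing $h_2$ by 1 costs $o(1)$, uniformly in $f\in\mathcal G_k$. We split the remaining integral into three parts.

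- For $x\notin E_k$, we have $\hat f(h,h_1)\le L_k|h(x)-h_1(y_1)|$, which tends to 0 boundedly.
- The set $(E_k\times\mathbb R)\setminus A_k$ contributes at most $2\eta_kL_kW_k\le 2W_k/k$.
- By (9) and (10), the set $A_k$ contributes at most $W_k(\Phi_f(g_k,2)+2/k)$.

This proves the claim. Fix such a frequency $\omega=\omega_k$ with $\omega_k>\max(2\omega_{k-1},1/c_k)$, where $\omega_0=2$.

*Step 3: the limit.* At a later stage $l>k$, the function changes only on $E_l$, and by at most $M_l$. At the angles used in (9) and (11), the functions $h_1,h_2$ change uniformly by $O(\omega_kM_lw_l)$. All these functions stay in $[1/M_l,M_l]$, and $\mathcal G_k\subset\mathcal G_l$.

So the left sides of (9) and (11) change by amounts that tend to 0 with $w_l$, however large $\omega_l$ is then taken. We choose $w_l$ so small that these finitely many strict inequalities, for $k<l$, remain true.

The limit $h=\lim h^{(k)}$ is smooth, positive and not constant. By (8), $\int|h-1|\,dx\le1$ and $\int(h-1)^2dx\le1$. Thus $h\varphi$ is a non-Gaussian density with mean 0 and variance 1. Its fourth moment is at most 4, because $x^4\varphi(x)<1$. It is square integrable, so its entropy is finite.

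Let $X$ have this density. Inequalities (9) and (11) hold for $h$ with $\le$ in place of $<$. For (9) this follows from uniform convergence in (2), and for (11) from Fatou's lemma.

*Step 4: a lower bound.* We show that

$$J_f(1/\omega_k,\theta_2)\ge W_k\big(\Phi_f(g_k,1)-6/k\big)\qquad\text{for } f\in\mathcal G_k,\ |\theta_2|\le1. \tag{12}$$

Fix a law $R$. If $D_{F_0}(P_{Y_1Y_2}\|P_{Y_1}\otimes R)>c_k$, then the $f$-divergence exceeds $c_k/k\ge L_kW_k$, which is enough.

Otherwise Lemma 5 applies. The set $A'=A_k\cap\{|\kappa-1|\le\eta_k\}$ then omits a part of $E_k\times\mathbb R$ of $\gamma$-measure at most $3\eta_kW_k$. On $A'$, by (9), $\hat f(h,h_1\kappa)$ differs from the integrand of (10) by at most $L_k(1+M_k)\eta_k\le2/k$. Since $\hat f\ge0$, the $f$-divergence is at least

$$\int_{A'}\hat f(h,h_1\kappa)\,d\gamma\ge W_k\Big(\Phi_f(g_k,1)-\frac1k-3L_k\eta_k-\frac2k\Big).$$

This proves (12).

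*Step 5: the traps.* Let $f$ be as in the theorem, so that $f\in\mathcal G_k$ for all large $k$. Take $g$ from Lemma 4. Let $k<l$ be large consecutive indices with $g_k=g_l=g$, and put

$$T=[1/\omega_l,\,1/\omega_k]\times[-1,1].$$

On the two sides where $\theta_1$ is constant, (12) and $W_k\ge W_l$ give

$$I_f\ge J_f\ge W_l\big(\Phi_f(g,1)-6/k\big).$$

On the sides $\theta_2=\pm1$, Lemma 5 with $\eta=1/2$ bounds $J_f$ below by a positive constant independent of $k$ and $l$. At the interior point $(2/\omega_l,2/\omega_l)$, inequality (11) gives

$$J_f\le I_f\le W_l\big(\Phi_f(g,2)+5/l\big).$$

Since $\Phi_f(g,1)>\Phi_f(g,2)$ and $W_l\to0$, the rectangle $T$ is a trap for both functions when $k$ is large. These rectangles have disjoint interiors. Along their minimizers, $\theta_1$ and the minimum value tend to 0, so $\theta_2\to0$ by Lemma 5. $\square$

### Proof of Theorem 2

*Step 1: the shape of the landscape.* Enlarge $\Xi$ so that it is symmetric about $\pi/4$. Choose $0<r_0<\eta/4$ such that the points of $\Xi\cup\{0,\pi/2\}$ are more than $2r_0$ apart. All estimates below are uniform on $\Theta=[r_0/2,\pi/2-r_0/2]^2$.

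For a finite sum $u(x)=\sum_j b_j\sin jx$, define $u_1,u_2$ as in (2), and put

$$u_\theta=u_1(y_1)+u_2(y_2),\qquad\Lambda(\theta)=\int u_\theta\,\sin x\;q^0_\theta\,d\gamma.$$

The function $\Lambda$ is continuous. If $Z,Z'$ are standard jointly Gaussian with correlation $p$, then $\mathbb E[\sin Z\sin jZ']=e^{-(1+j^2)/2}\sinh jp$. Hence

$$\Lambda(\xi,\xi)=\lambda(\cos^2\xi)+\lambda(\sin^2\xi),\qquad\lambda(p)=\sum_jb_je^{-(1+j^2)/2}\sinh jp.$$

The ratio $\sinh jp/\sinh p$ is a polynomial of degree $j-1$ in $\cosh p$. By Weierstrass' theorem, $\lambda$ can approximate any continuous function on a compact subinterval of $(0,1)$. So we can fix $u$ with

$$|\Lambda(\xi,\xi)-\mathrm{dist}(\xi,\Xi)|<r_0/4\qquad\text{for }(\xi,\xi)\in\Theta.$$

For $\xi\in\Xi$, let $T_\xi=\{|\theta_1-\xi|\le r_0,\ |\theta_2-\theta_1|\le s_0\}$. Choose $0<s_0\le r_0/2$ so small that

$$\Lambda(\theta)\ge\Lambda(\xi,\xi)+r_0/4\quad\text{on the two ends }|\theta_1-\xi|=r_0\text{ of }T_\xi. \tag{13}$$

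Each $T_\xi$ lies in $\Theta$ and has diameter less than $\eta$.

*Step 2: the source.* With $m$ from Lemma 3, put

$$h=m+\epsilon u+c_0+c_1\cos x.$$

By (6) and the oddness of $u$, the moments of orders 0, 1, 2 of $(m+\epsilon u)\varphi$ are $1+O(\epsilon^2)$, $O(\epsilon)$ and $1+O(\epsilon^2)$. The last two terms of $h$ add $c_0+c_1e^{-1/2}$, $0$ and $c_0$ to these moments. So there are $c_0,c_1=O(\epsilon^2)$ for which $h\varphi$ is a probability density with variance 1.

By (2) and (6), $h_i=1+\epsilon u_i+O(\epsilon^2)$ uniformly. Therefore

$$q_\theta=q^0_\theta\big(1+\epsilon u_\theta+O(\epsilon^2)\big).$$

Insert (4) into (3). The term $\int f'(m)h\,d\gamma$ does not depend on $\theta$. For the second term, apply (6) with $K$ the $x$-marginal density of $q_\theta^0(1+\epsilon u_\theta)\gamma$. This gives

$$\int\chi(m)q_\theta\,d\gamma=\int(\chi_0+\Delta\sin x)(1+\epsilon u_\theta)\,q_\theta^0\,d\gamma+O(\epsilon^2)=\chi_0+\epsilon\Delta\Lambda(\theta)+O(\epsilon^2),$$

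because $\sin x$ and $u_\theta$ are odd and $q^0_\theta\gamma$ is a symmetric probability law. Hence

$$I_f(\theta)=C_\epsilon+\epsilon\Delta\Lambda(\theta)+B(\theta)+O(\epsilon^2),\qquad B(\theta)=\int q_\theta\,\beta(m,h/q_\theta)\,d\gamma. \tag{14}$$

*Step 3: the remainder.* We need three properties as $\epsilon\to0$:

- (a) $B\ge-O(\epsilon^2)$ on $\Theta$;
- (b) $B=o(\epsilon\Delta)$ on the diagonal;
- (c) on each compact subset of $\Theta$ that misses the diagonal, $B$ stays above a positive constant.

Property (a) holds because $B\ge0$, and (b) follows from (7).

For (c), fix a point off the diagonal. The quadratic form in $q^0_\theta$ is nonzero and has trace zero, so $q_\theta^0\to0$ along some direction. Hence there is a square in the $(x,n)$-plane on which $0<c\le q_\theta^0\le\frac13\min V$ for all nearby $\theta$. For small $\epsilon$ we have $h/q_\theta\ge2$ on this square, and so

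$$\beta(m,h/q_\theta)\ge G(m),\qquad G(v)=\beta(v,2)\mathbf 1_{\{v<1\}}.$$

Since $f$ is not affine near 1, $G(v)>0$ for every $v<1$. So $\mu_x(G)$ is bounded below by a positive constant, and by (6) the same is true of the contribution of the square to $B$. Compactness gives (c).

Now use $\epsilon^2=o(\epsilon\Delta)$. By (13), (14), (a) and (b), on the two ends of $T_\xi$ the function $I_f$ exceeds $I_f(\xi,\xi)$ by at least $\epsilon\Delta(r_0/4-o(1))$. By (c), on the other two sides it exceeds $I_f(\xi,\xi)$ by a positive constant. So $T_\xi$ is a trap for small $\epsilon$. This proves part 1.

*Step 4: the log-concave source.* We repeat the argument with another $m$. Since $\chi'(r)=-rf''(r)$, the hypothesis of part 2 gives

$$\chi(1+t)=-f''(1)t+bt^j+O(|t|^{j+1})$$

for some $j\ge2$ and $b\ne0$. Let $\psi(t)=\cos t+\cos2t$. The mean $\overline{\psi^j}$ is positive, because 0 is a sum of $j$ numbers from $\{\pm1,\pm2\}$. For small $\delta>0$ put

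$$m(x)=1+\delta\,(2+\mathrm{sgn}(b)\sin x)^{1/j}\,\psi(\omega x),\qquad\omega=\lfloor\delta^{-1/3}\rfloor,\qquad\epsilon=\delta^{j+1}.$$

Then, for a new constant $\chi_0$,

$$\chi(m)=\chi_0+\Delta\sin x+\Omega(x)+e(x),\qquad\Delta=|b|\,\overline{\psi^j}\,\delta^j,\qquad\|e\|_\infty=O(\epsilon).$$

Both $\Omega$ and $m-1$ are finite sums of terms $A(x)\cos(l\omega x)$ with $l\ge1$, where each derivative of $A$ is bounded independently of $\delta$. Each derivative of the test functions $K$ used in Step 2 is bounded in $L^1$. Repeated integration by parts therefore shows that these terms contribute $O(\omega^{-s})$ for every $s$, and in particular $O(\epsilon^2)$.

So $h$ can be defined as in Step 2, and (14) holds with $B$ replaced by

$$\widetilde B=B+\int e(x)(q_\theta-1)\,d\gamma.$$

Put $\nu=\int|q_\theta-1|\,d\gamma$, so that $|\widetilde B-B|\le C\epsilon\nu$. Since $f''(1)>0$ and $f$ is convex, we have $\beta(m,r)\ge c(r-m)^2/(1+|r-m|)$ for $m$ near 1 and all $r>0$. Also $\nu/2-C\epsilon\le\int|h-mq_\theta|\,d\gamma\le3$. Jensen's inequality for the law $q_\theta\gamma$ now gives

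$$B\ge c'\Big(\int|h-mq_\theta|\,d\gamma\Big)^2,\qquad\text{hence}\qquad\widetilde B\ge c''\nu^2-C'\epsilon^2.$$

This proves (a) for $\widetilde B$. It also proves (c), because $\nu$ tends uniformly to $\int|q^0_\theta-1|\,d\gamma$, which is continuous and positive off the diagonal. On the diagonal $q_\theta=1+O(\epsilon)$, so $\widetilde B=O(\epsilon^2)$. Again $\epsilon^2=o(\epsilon\Delta)$, so (b) holds and every $T_\xi$ is a trap.

Finally $\|h-1\|_{C^2}=O(\delta\omega^2)\to0$, and so $(\log(h\varphi))''\to-1$ uniformly. $\square$

### Proof of Theorem 3

Use the coordinates $Y_1=N+aX$, $Y_2=N-bX$ on the half-plane $a+b>0$, which contains no separating pair. Let $p,p_1,p_2$ be the densities of $X,Y_1,Y_2$. Let $\widetilde X$ be independent of $N$, with density proportional to $p^\alpha$. Up to an additive constant that does not depend on $(a,b)$, the information $I^{(\alpha)}$ equals

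$$\Gamma(a,b)=-\log(a+b)+\frac1{\alpha-1}\log\mathbb E\left[\left(\frac{\varphi(N)}{p_1(N+a\widetilde X)\,p_2(N-b\widetilde X)}\right)^{\alpha-1}\right]. \tag{15}$$

In both cases below, a component of weight $w\to0$ determines $\widetilde X$, while the other component determines $p_1$ and $p_2$.

*Case $\alpha<1$.* Take $p(x)=(1-w)\varphi_\sigma(x-1)+w\varphi_w(x)$ with $\sigma^{1-\alpha}=w^2$. The $\alpha$-th powers of the two components have integrals of order $w^2$ and $w$. By the subadditivity of $t^\alpha$, we get $\widetilde X\to0$ in probability, while $X\to1$.

By dominated convergence, the expectation in (15) tends to $\int\varphi(n)^\alpha[\varphi(n-a)\varphi(n+b)]^{1-\alpha}dn$, locally uniformly in $(a,b)$. Evaluating this Gaussian integral gives

$$\Gamma(a,b)\longrightarrow\text{const}-\log(a+b)+\frac{(a+b)^2}4+\frac{\alpha\,(a-b)^2}{4(2-\alpha)}.$$

The limit has compact sublevel sets in the half-plane. A sufficiently large one is a trap of depth greater than $D$ when $w$ is small.

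*Case $\alpha>1$.* Take $p(x)=(1-w)\varphi(x)+w\varphi_\sigma(x-x_0)$ with $w^\alpha\sigma^{1-\alpha}\to\infty$. We have

$$w^\alpha\varphi_\sigma(x-x_0)^\alpha\le p(x)^\alpha\le2^\alpha\big(\varphi(x)^\alpha+w^\alpha\varphi_\sigma(x-x_0)^\alpha\big). \tag{16}$$

So $\widetilde X\to x_0$ in probability. Also $p_1\to\varphi_{\sqrt{1+a^2}}$ and $p_2\to\varphi_{\sqrt{1+b^2}}$ uniformly. Apply Fatou's lemma in (15), and then Jensen's inequality to the limit. Along any parameters converging to $(a,b)$, this gives

$$\liminf_{w\to0}\Gamma\ge\log\frac{\sqrt{(1+a^2)(1+b^2)}}{a+b}+\frac{x_0^2}2\Big(\frac{a^2}{1+a^2}+\frac{b^2}{1+b^2}\Big). \tag{17}$$

Both terms on the right are nonnegative.

Fix $a_0\in(0,1)$ such that $\rho=(1-a_0^2)/(1+a_0^2)$ satisfies $(\alpha-1)\rho<1$. At $a=b=a_0$ we have $p_i\ge(1-w)\varphi_{\sqrt{1+a_0^2}}$. So the fraction in (15) is at most $C\exp\big(\rho N^2/2+(1-\rho)\widetilde X^2/2\big)$. With (16), this gives

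$$\limsup_{w\to0}\Gamma(a_0,a_0)\le C'+(1-\rho)x_0^2/2,$$

where $C'$ does not depend on $x_0$.

Choose $A>1$ with $A^2/(1+A^2)\ge1-\rho/2$, and let

$$T=\{|a|\le A,\ |b|\le A,\ a+b\ge e^{-x_0^2}\}.$$

On the boundary of $T$, the right side of (17) is at least $(1-\rho/2)x_0^2/2$. For large $x_0$ and then small $w$, the set $T$ is therefore a trap of depth at least $\rho x_0^2/4-C'-1>D$. $\square$

## 5. Discussion

Theorems 1 and 2 come from one mechanism. Gaussian noise erases a rapid oscillation of the source density from both marginals. By (4), the oscillation still acts on the product of the marginals through the local average of $\chi(m)$. This average is determined by the local mean of $m$ only when $\chi$ is affine, which is Shannon's case.

The results concern population quantities. The traps of Theorems 1 and 2 are shallow. Those of Theorem 3 are deep, but they need a rare mixture component. Theorems 2 and 3 are proved for $I_f$ and $I^{(\alpha)}$ only, and not for the informativities.

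The Corollary excludes every non-Shannon $f$-information and $f$-informativity as an answer to the question in [6]. It does not cover the Rényi information of Lapidoth and Pfister [7], in which both marginals are optimized, because (12) uses the fact that the law of $Y_1$ is held fixed. We do not know whether that measure has Kien's property for some order $\alpha\ne1$.
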